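# The Paley Facet Theorem for the Acyclic Subgraph Polytope Has a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goemans and Hall proved that, for a prime $p\ge 11$ with $p\equiv 3 \pmod 4$, the Paley inequality defines a facet of the linear ordering and acyclic subgraph polytopes, provided that some optimal ordering contains a suitable directed triangle in consecutive positions. We give a short, self-contained proof. The triangle determines two affine maps, and the theorem holds because these maps generate a group that is transitive on the arcs. We also reprove their theorem that the acyclic subgraph polytope on $n$ vertices has strength $2-O(1/\sqrt n)$ relative to its trivial relaxation. Here one application of the Sudakov–Fernique inequality replaces the estimates for random tournaments.

## 1 Introduction

The *acyclic subgraph polytope* $P_{AC}$ has as its vertices the incidence vectors of the acyclic arc sets in the complete digraph on $n$ vertices. Given a linear ordering of the vertices, call an arc $(i,j)$ *forward* if $i$ precedes $j$, and *backward* otherwise. The incidence vectors of the sets of forward arcs are the vertices of the *linear ordering polytope* $P_{LO}$. Both polytopes were investigated by Grötschel, Jünger and Reinelt [GJR85a, GJR85b]; see [DR15, Section 11] for references to later families of facets.

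Goemans and Hall [GH96] compared $P_{AC}$ with the trivial relaxation
$$P=\{x\ge 0 : x_{ij}+x_{ji}\le 1 \text{ for all } i\ne j\}.$$
They showed that some facets have strength $2-O(1/\sqrt n)$, whereas the classical inequalities they examined have strength at most $55/36$. This led them to inequalities supported on Paley tournaments. Our main subject is their theorem that these inequalities define facets whenever an optimal ordering contains a suitable *loose triple* [GH96, Theorem 6].

We keep two ideas from their proof, which is the only earlier one we know: rotating the loose triple preserves optimality, and so does applying an affine symmetry of the tournament. From there, the original proof normalizes the triple and follows a chain of coefficients indexed by geometric sums. It then locates another coefficient by a discrete logarithm, proves a separate non-congruence, and propagates the resulting equalities. We replace all of these steps by an application of Lagrange's theorem. The new argument also asks less of the triple: its three ratios need only generate the quadratic residues together, rather than one of them doing so alone.

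We also give direct proofs of the other two theorems of [GH96]. The bound $2-O(1/\sqrt n)$ is deduced there from the estimates of Spencer [Sp71] and de la Vega [Ve83] for random tournaments. The standard proof of those estimates bisects an ordering repeatedly and takes a union bound at each scale. Since strength allows arbitrary nonnegative weights, we can use Gaussian weights instead, and then a single comparison with Brownian motion suffices.

The paper is organized as follows. Section 2 recalls the notion of strength, and Section 3 bounds the strength of $P_{AC}$. Section 4 proves the facet theorem and can be read on its own.

## 2 Strength

The following notion comes from [Go95, GH96]. Let $Q\subseteq Q'$ be polytopes in $\mathbb R^N_+$ of anti-blocking type, that is, closed under decreasing coordinates within the orthant. The *strength* $t(Q',Q)$ is the least $\alpha\ge1$ with $Q'/\alpha\subseteq Q$, or $\infty$ if there is none. We use the conventions $0/0=1$ and $d/0=\infty$ for $d>0$.

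**Theorem 1** ([GH96, Theorem 2]). *Suppose that $Q=\{x\ge0 : a_ix\le b_i,\ i=1,\dots,m\}$ with $a_i,b_i\ge0$, and put $d_i=\max\{a_ix : x\in Q'\}$. Then $t(Q',Q)=\max_i d_i/b_i$.*

*Proof.* The inclusion $Q'/\alpha\subseteq Q$ says exactly that $d_i\le\alpha b_i$ for all $i$. Hence $t(Q',Q)=\max\{1,\max_i d_i/b_i\}$. As $Q$ is bounded, some inequality $a_ix\le b_i$ is tight at a point of $Q$, and for this index $d_i/b_i\ge1$. ∎

The ratio $d_i/b_i$ is called the strength of the inequality $a_ix\le b_i$. Thus any lower bound on $t(P,P_{AC})$ is met by a single facet-defining inequality.

## 3 Strength of the Acyclic Subgraph Polytope

In this section we describe an ordering by its vector of positions $r=(r_1,\dots,r_n)$, a permutation of $0,\dots,n-1$. We use two textbook facts from probability.

* *Sudakov–Fernique inequality* (see [Ch05] for a short proof). If $(X_r)$ and $(Y_r)$ are centered Gaussian vectors on the same finite index set and $\mathbb E(X_r-X_s)^2\le\mathbb E(Y_r-Y_s)^2$ for all $r,s$, then $\mathbb E\max_r X_r\le\mathbb E\max_r Y_r$.
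* *Reflection principle.* A standard Brownian motion $B$ satisfies $\mathbb E\max_{0\le\tau\le T}B(\tau)=\mu\sqrt T$, where $\mu$ is the mean absolute value of a standard normal variable.

Let $K(r,s)$ be the number of pairs $(i,j)$ with $r_i<r_j$ and $s_j<s_i$. The next inequality is due to Diaconis and Graham [DG77].

**Lemma 2.** *For any two orderings, $K(r,s)\le\sum_i|r_i-s_i|$.*

*Proof.* Each pair counted satisfies $r_i<r_j\le s_i$ or $s_j<s_i<r_j$. For fixed $i$ there are at most $\max(s_i-r_i,0)$ pairs of the first kind. For fixed $j$ there are at most $\max(r_j-s_j,0)$ of the second kind. Summing gives the bound. ∎

The following is [GH96, Theorem 3] with an explicit constant.

**Theorem 3.** *For every $n\ge2$,*
$$2-\frac{8}{\sqrt{n-1}}\le t(P,P_{AC})\le 2 .$$

*Proof.* Write $t=t(P,P_{AC})$. Split $x\in P$ as $x'+x''$, where $x'$ is supported on the arcs $(i,j)$ with $i<j$ and $x''$ on those with $i>j$. Both parts have entries in $[0,1]$ and acyclic support, so both lie in $P_{AC}$. Hence so does their midpoint $x/2$, and $t\le2$.

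For the lower bound, take independent standard normal variables $Z_{ij}$ for $i<j$, set $Z_{ji}=-Z_{ij}$, and give the arc $(i,j)$ the weight $\max(Z_{ij},0)$. Put
$$W=\sum_{i<j}|Z_{ij}|,\qquad X_r=\frac12\sum_{(i,j):\,r_i<r_j}Z_{ij}.$$
The maximum weight over $P$ is $W$, and the forward arcs of $r$ have total weight $W/2+X_r$. Every acyclic arc set is forward in some ordering, so the inclusion $P/t\subseteq P_{AC}$ gives
$$\frac Wt\le \frac W2+\max_r X_r. \tag{1}$$

Let $B_1,\dots,B_n$ be independent standard Brownian motions, and put $Y_r=\sum_iB_i(r_i)$. The difference $X_r-X_s$ is the sum of $Z_{ij}$ over the pairs counted by $K(r,s)$. By Lemma 2,
$$\mathbb E(X_r-X_s)^2=K(r,s)\le\sum_i|r_i-s_i|=\mathbb E(Y_r-Y_s)^2 .$$
Therefore
$$\mathbb E\max_rX_r\le\mathbb E\max_rY_r\le\sum_i\mathbb E\max_{0\le\tau\le n-1}B_i(\tau)=\mu n\sqrt{n-1}.$$
Take expectations in (1) and divide by $\mathbb EW=\mu n(n-1)/2$. This yields $1/t\le 1/2+2/\sqrt{n-1}$, and hence $t\ge 2-8/\sqrt{n-1}$. ∎

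The order of the error term cannot be improved, by a bound of Alon [Al02] for weighted feedback arc sets; see Zhou [Zh26] for a recent sharpening of that bound.

## 4 Paley Inequalities

### 4.1 Number-Theoretic Preliminaries

Fix a prime $p\equiv3\pmod4$, and let $R$ be the multiplicative group of nonzero squares in $\mathbb F_p$. It has order $(p-1)/2$ and contains exactly one of $a$ and $-a$ for each $a\ne0$. A *squared primitive root* is the square of a generator of $\mathbb F_p^*$, so it generates $R$.

The maps $z\mapsto az+b$ with $a\in R$ and $b\in\mathbb F_p$ form a group $G$ under composition. Sending a map to its *slope* $a$ is a homomorphism from $G$ onto $R$. The kernel is the group of translations, which has prime order $p$.

### 4.2 Paley Tournaments

The *Paley tournament* has vertex set $\mathbb F_p$ and arc set $A=\{(i,j): j-i\in R\}$. The elements of $G$ are automorphisms of this tournament. Moreover, *exactly one element of $G$ carries a given arc $(i,j)\in A$ to a given arc $(i',j')\in A$*. Indeed, there is a unique affine map that does so, and its slope $(j'-i')/(j-i)$ lies in $R$. These facts are classical; see [Jo17] for their history.

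An ordering of $\mathbb F_p$ is *optimal* if it makes as many arcs of $A$ forward as possible. Let $l(p)$ be this maximum. The *Paley inequality*
$$x(A):=\sum_{(i,j)\in A}x_{ij}\le l(p) \tag{2}$$
is valid for $P_{LO}$ and $P_{AC}$ on $p$ vertices.

An ordering contains the *loose triple* $(u,v,w)$ if it has consecutive vertices $i,j,k$, in this order, such that
$$u=j-i,\qquad v=k-j,\qquad w=i-k$$
all lie in $R$. In other words, $(i,j)$, $(j,k)$ and $(k,i)$ form a directed triangle in $A$.

### 4.3 Facets

We now prove the main theorem. Its last sentence is [GH96, Theorem 6].

**Theorem 4.** *Let $p\ge11$ be a prime with $p\equiv3\pmod 4$. Suppose that some optimal ordering contains a loose triple $(u,v,w)$ whose ratios $v/u$, $w/v$, $u/w$ together generate $R$. Then (2) defines a facet of $P_{LO}$. In particular, the conclusion holds if one of these ratios is a squared primitive root.*

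*Proof.* Let $\pi$ be the ordering and $i,j,k$ the vertices of the triple. Let $g,h\in G$ be the maps that carry the first arc of the triangle to the other two:
$$g:(i,j)\mapsto(j,k),\qquad h:(i,j)\mapsto(k,i).$$

*The maps $g$ and $h$ generate $G$.* Their slopes are $v/u$ and $w/u$, so the slope homomorphism maps $H=\langle g,h\rangle$ onto $R$. Since the translations form a group of prime order, $H$ contains either all of them or only the identity. In the first case $H=G$. In the second case $H\cong R$ is abelian, so
$$g(k)=g(h(i))=h(g(i))=h(j)=i .$$
Thus $g$ rotates the triangle, which gives $g^2=h$ and $g^3=\mathrm{id}$. But then $(p-1)/2=|H|=3$, contrary to $p\ge11$.

*If $c\in\mathbb R^A$ gives all optimal orderings the same total forward weight, then $c$ is constant.* For $\gamma\in G$, the image of $\pi$ under $\gamma$ is optimal and has the directed triangle $\gamma i,\gamma j,\gamma k$ in consecutive positions. Rotate these three vertices cyclically within their positions. Each of the three arrangements makes exactly one arc of the triangle backward, a different one each time, and no other arc is affected. So all three orderings are optimal, and
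$$c(\gamma i,\gamma j)=c(\gamma j,\gamma k)=c(\gamma k,\gamma i).$$
In terms of $f(\gamma)=c(\gamma i,\gamma j)$, this reads
$$f(\gamma)=f(\gamma g)=f(\gamma h)\qquad\text{for all }\gamma\in G .$$
Since $g$ and $h$ generate $G$, the function $f$ is constant. Since $G$ is transitive on $A$, so is $c$.

Finally, the equations $x_{ab}+x_{ba}=1$ identify $P_{LO}$ with its projection to $\mathbb R^A$. We have shown that the only linear functions on $\mathbb R^A$ that are constant on the nonempty face defined by (2) are the multiples of $x(A)$. This face therefore has dimension $|A|-1$. It is a proper face, because exchanging two adjacent vertices of an ordering changes $x(A)$ by one. Hence it is a facet. ∎

The corresponding statement for acyclic subgraphs [GH96, Corollary 7] follows directly.

**Corollary 5.** *With the hypotheses of Theorem 4, inequality (2) also defines a facet of $P_{AC}$.*

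*Proof.* The polytope $P_{AC}$ contains the origin and all unit vectors, so it is full-dimensional. It suffices to show that any linear function $cx$ that is constant on the face is a multiple of $x(A)$.

By the rotations above and the transitivity of $G$, each $(a,b)\in A$ is backward in some optimal ordering. The acyclic subgraph of this ordering contains $(b,a)\notin A$. Deleting that arc gives another point of the face, so $c_{ba}=0$. Thus $c$ is supported on $A$, where it is constant by the proof of Theorem 4. ∎

As an example, for $p=11$ Goemans and Hall computed an optimal ordering that begins with $1,6,7$. Its loose triple is $(5,1,5)$, and the two generators are $g(z)=9z+8$ and $h(z)=z+6$. As in [GH96], the existence of a suitable optimal ordering is a hypothesis that must be checked for each prime, and we do not claim it for any new prime.

The assumption $p\ge11$ was used only to exclude $|R|=3$. This exception is real: for $p=7$, inequality (2) is a sum of seven triangle inequalities [GH96] and does not define a facet.
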